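# Provably Strong Mixed-Integer Formulations for Optimization over Graphs of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Graph of Convex Sets (GCS), one selects a subgraph, and a point in a convex set at each selected vertex, so as to minimize a sum of convex costs. Marcucci proved that every such problem with bounded sets has a correct mixed-integer convex formulation, but gave no general bound on its relaxation gap. We strengthen this theorem. For every $k\ge1$ we give a formulation that has the same binary variables, is correct for arbitrary closed convex sets, and is at least as strong. If the costs are nonnegative and the edges are unconstrained, its relaxation gap is at most $1+\varepsilon_k$ times that of a purely combinatorial polytope. Under a Lipschitz, smoothness, or strong-convexity assumption, $\varepsilon_k$ decays as $1/k$, as $1/k^2$, or exponentially, independently of the size of the graph and the dimension of the sets. For shortest paths this yields explicit polynomial-size formulations with gap $1+\varepsilon$. We also prove that the exponents in our size bounds have optimal order among all formulations that access the sets through homogenization.

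**Keywords.** Graph optimization · Mixed-integer convex optimization · Perspective formulation · Relaxation gap

## 1 Introduction

Any mixed-integer formulation raises the following question:

> *Does it have the right optimal value, and how much of that value is lost when integrality is dropped?*

This paper studies the question for optimization over a Graph of Convex Sets (GCS). The vertices of a GCS carry convex programs, and its edges carry convex costs and constraints. We must choose an admissible subgraph, such as a path or a tour, together with its continuous variables.

Marcucci [12, Theorem 1] answered the first half of the question. He converts an Integer Linear Program (ILP) for the admissible subgraphs into a Mixed-Integer Convex Program (MICP) with the same optimal value as the GCS problem, provided that the sets are bounded or the vertex costs grow superlinearly. The relaxation of this MICP is exact for bipartite matching and often tight in experiments. However, it can be arbitrarily loose even for the Shortest-Path Problem (SPP), whose ILP has no gap [13].

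Our first contribution is a quantitative version of Marcucci's theorem. We give each vertex one copy of its variable for each possible appearance of the selected subgraph within $k+1$ steps. We call this appearance a *view*. The resulting MICP is correct without boundedness or growth assumptions, and it implies the constraints of [12] (Theorem 1). Under the assumptions of Section 5, its relaxation gap is at most $\alpha(1+\varepsilon_k)$, where $\alpha$ is the gap of the polytope that describes the views (Theorem 2). For the SPP, the factor $\alpha$ disappears on acyclic graphs, and on all directed graphs once $k$ exceeds an explicit threshold.

Our second contribution is a set of matching lower bounds (Theorem 3). They hold for every relaxation that accesses the sets through homogenization, and they use no complexity hypothesis. The table gives the results for the acyclic SPP. The parameter $s$ compares the edge costs with their possible variation, $\kappa\ge1$ is a condition number, and $\Delta$ is the maximum degree.

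| Costs | $\varepsilon_k$ | Convex constraints per vertex for gap $1+\varepsilon$ |
|---|---|---|
| Lipschitz | $2/(sk)$ | $\Delta^{\Theta(1/(s\varepsilon))}$ |
| Smooth | $2/(sk^2)$ | $\Delta^{\Theta(1/\sqrt{s\varepsilon})}$ |
| Strongly convex | $1/\sinh^2(k\theta)$, with $\sinh\theta=1/(2\sqrt\kappa)$ | $\Delta^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ |

For arbitrary families of subgraphs and costs with a common Lipschitz constant, the corresponding number is $\Delta^{2^{\Theta(1/(s\varepsilon))}}$.

The upper bounds rest on one observation. If a first-order method is run on the continuous variables of our relaxation, then for $k$ iterations it cannot distinguish a fractional point from an actual subgraph.

### 1.1 Related works

#### 1.1.1 Relaxation hierarchies

Splitting variables according to joint values of binary variables is classical [3, 6, 20]. Our consistency equations are of the kind used for graphical models [22]. The possibility of strengthening GCS formulations with more product variables is noted in [12, Section 5.3], without a bound on the gain. The cone constraint that we use for unbounded sets is due to Lubin, Vielma, and Zadik [11].

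#### 1.1.2 Approximate formulations of sparse problems

The closest guarantees known to us are those of Gómez, Han, and Lozano [8] and Choi et al. [7]. They approximate quadratic programs with indicator variables by merging nearly identical states of a decision diagram, under assumptions on the conditioning and the sparsity graph. We allow general convex sets and costs, including costs that are neither smooth nor strongly convex. Bienstock and Muñoz [5] discretize problems of bounded treewidth. For a GCS, discretization takes size exponential in the dimension of the sets, whereas our number of convex constraints does not depend on it.

#### 1.1.3 Local algorithms and oracle bounds

The locality of first-order methods is central to network optimization [17, 19]. That local algorithms cannot distinguish a graph from its covers goes back to Angluin [2]. We combine these ideas with Nesterov's smoothing and acceleration [14, 15, 21] to bound a relaxation gap. Our lower bounds hide a feasible point, as do oracle lower bounds for mixed-integer optimization [4], but they count constraints instead of queries.

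### 1.2 Outline

Section 2 states the problem and Section 3 introduces views. Section 4 presents the MICP, whose strength is analyzed in Section 5. Section 6 treats specific problems, Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Problem statement

Let $G=(\mathcal V,\mathcal E)$ be a loopless graph, directed or undirected. We write $e=[v,w]$ for an edge, $\delta_v$ for the edges incident with $v$, and $\Delta\ge2$ for an upper bound on $|\delta_v|$. Unmarked norms are Euclidean.

Each vertex has a nonempty closed convex set $\mathcal X_v\subseteq\mathbb R^{n_v}$ and a convex function $f_v:\mathbb R^{n_v}\to\mathbb R$. Each edge has such a set $\mathcal X_e$ and such a function $f_e$ on $\mathbb R^{n_v+n_w}$. Given a family $\mathcal H$ of admissible subgraphs, the GCS problem is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{v\in\mathcal W}f_v(x_v)+\sum_{e=[v,w]\in\mathcal F}f_e(x_v,x_w)\\
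\text{subject to}\quad&H=(\mathcal W,\mathcal F)\in\mathcal H,\\
&x_v\in\mathcal X_v\ \ (v\in\mathcal W),\qquad (x_v,x_w)\in\mathcal X_e\ \ (e=[v,w]\in\mathcal F).
\end{aligned}\tag{1}
$$

We denote its infimum by $\mathrm{OPT}$. The *gap* of a relaxation is $\mathrm{OPT}$ divided by the value of the relaxation. As in [12], we are given a polytope $\mathcal Y\subseteq[0,1]^{\mathcal V\cup\mathcal E}$ whose binary points $(y_v,y_e)$ are the incidence vectors of the admissible subgraphs.

## 3 Views and their integer linear programs

### 3.1 Views

For $\mathcal F\subseteq\mathcal E$, let $B_j(\mathcal F,v)$ be the set of edges of $\mathcal F$ that have an end at distance less than $j$ from $v$. Distances are measured in $(\mathcal V,\mathcal F)$, ignoring directions. Thus $B_0(\mathcal F,v)=\emptyset$ and $B_1(\mathcal F,v)=\mathcal F\cap\delta_v$. Two facts follow from the definition:

- Deleting edges of $\mathcal F$ outside $B_j(\mathcal F,v)$ does not change $B_j(\mathcal F,v)$.
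- For $j\ge1$, the set $B_{j+1}(\mathcal F,v)$ is the union of $B_j(\mathcal F,w)$ over the neighbors $w$ of $v$ in $\mathcal F$.

**Definition 1 (Views).** Fix $k\ge1$. The views of $\mathcal F$ from a vertex $v$ and from an edge $e=[v,w]\in\mathcal F$ are
$$
\mathcal F|v=B_{k+1}(\mathcal F,v),\qquad \mathcal F|e=B_k(\mathcal F,v)\cup B_k(\mathcal F,w).
$$

By the two facts, for either end $v$ of $e\in\mathcal F$,
$$
(\mathcal F|v)|e=\mathcal F|e,\qquad B_j(\mathcal F|e,v)=B_j(\mathcal F,v)\quad(j\le k).\tag{2}
$$

For each vertex we fix a list $\mathcal T_v$ of edge sets $T$ with $T|v=T$. It must contain the view from $v$ of every admissible subgraph that contains $v$, and it may contain other sets. For $e=[v,w]$, define
$$
\mathcal S_e=\{T|e: T\in\mathcal T_v\cup\mathcal T_w,\ e\in T\},\qquad
\mathcal T_v^{e,S}=\{T\in\mathcal T_v: e\in T,\ T|e=S\}.
$$

If admissible subgraphs have degrees at most $d$, with $d\ge2$, we can list all views with this property. Such a view has at most $d^{k+2}$ edges and is traced by a walk from $v$ of twice that length. Hence $|\mathcal T_v|\le2\Delta^{2d^{k+2}}$. For $d=2$, as with paths and tours, two walks of length at most $k+1$ suffice, and $|\mathcal T_v|\le4\Delta^{2k+2}$. There are at most $d\sum_v|\mathcal T_v|$ edge views.

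### 3.2 View polytopes

We add nonnegative variables $y_{v,T}$ for $T\in\mathcal T_v$ and $y_{e,S}$ for $S\in\mathcal S_e$, subject to
$$
y_v=\sum_{T\in\mathcal T_v}y_{v,T},\qquad
y_e=\sum_{S\in\mathcal S_e}y_{e,S},\qquad
y_{e,S}=\sum_{T\in\mathcal T_v^{e,S}}y_{v,T}\quad(e\in\delta_v).\tag{3}
$$
Let $y^H$ be the binary vector that marks the vertices and edges of $H$, together with their views in $H$. By (2), it satisfies (3) when $H$ is admissible.

**Definition 2 (View polytope).** A *view polytope* $\mathcal Y_k$ is a polytope that contains $y^H$ for all $H\in\mathcal H$, and whose points are nonnegative, satisfy (3), and have $(y_v,y_e)\in\mathcal Y$. It has *gap at most* $\alpha$ if, for all nonnegative weights $c$ on the views and all $y\in\mathcal Y_k$, some $H\in\mathcal H$ satisfies $c^\top y^H\le\alpha\,c^\top y$.

The simplest view polytope has no further constraints. The *perfect* one is the convex hull of the vectors $y^H$, and has gap one. Neither depends on the convex sets or the costs.

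The new variables need not be declared binary.

**Lemma 1 (Integrality of the views).** *Let $y\ge0$ satisfy (3), and let $(y_v,y_e)$ be the incidence vector of a subgraph $H=(\mathcal W,\mathcal F)$. Then $y=y^H$.*

*Proof.* We show by induction on $j=1,\dots,k+1$ that $y_{v,T}>0$ implies $B_j(T,v)=B_j(\mathcal F,v)$.

If $y_{v,T}>0$, then $y_v=1$. By (3), the views at $v$ that contain a given $e\in\delta_v$ have total weight $y_e\in\{0,1\}$. Thus $e\in T$ if and only if $e\in\mathcal F$, which is the case $j=1$.

Assume the claim for some $j\le k$, and let $e\in T$ join $v$ to $w$. By (3), some $T'\in\mathcal T_w$ has $y_{w,T'}>0$ and $T'|e=T|e$. By (2), $B_j(T,w)=B_j(T',w)=B_j(\mathcal F,w)$. Taking the union over $w$ proves the claim for $j+1$.

Therefore only $T=\mathcal F|v$ can have positive weight. Equations (2) and (3) now give $y=y^H$. ∎

## 4 Mixed-integer convex formulation of the GCS problem

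### 4.1 Homogenization

The homogenization of a closed convex set $\mathcal X$ is the closed convex cone $\tilde{\mathcal X}=\operatorname{cl}\{(yx,y):y\ge0,\ x\in\mathcal X\}$. Let $\mathcal K_v$ be the homogenization of $\{(x,t):x\in\mathcal X_v,\ t\ge f_v(x)\}$, and define $\mathcal K_e$ likewise. We use two standard properties [18, Theorem 8.2], which also hold for $\mathcal K_e$:

- For $y>0$, we have $(z,t,y)\in\mathcal K_v$ if and only if $z/y\in\mathcal X_v$ and $t\ge yf_v(z/y)$.
- We have $(0,t,0)\in\mathcal K_v$ if and only if $t\ge0$.

The MICP of [12] minimizes $\sum_vt_v+\sum_et_e$ over the binary points of $\mathcal Y$, subject to
$$
(z_v^e,z_w^e,t_e,y_e)\in\mathcal K_e,\qquad
a(z_v,t_v,y_v)+\sum_{e\in\delta_v}b_e(z_v^e,t_v^e,y_e)\in\mathcal K_v.\tag{4}
$$
The second constraint is imposed for a chosen set of valid inequalities $ay_v+\sum_{e\in\delta_v}b_ey_e\ge0$, which includes or implies $0\le y_e\le y_v$.

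### 4.2 Formulation and correctness

Our MICP is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{v,T}t_{v,T}+\sum_{e,S}t_{e,S}\\
\text{subject to}\quad&y\in\mathcal Y_k,\qquad y_v,y_e\in\{0,1\},\\
&(z_{v,T},t_{v,T},y_{v,T})\in\mathcal K_v,&&v\in\mathcal V,\ T\in\mathcal T_v,\\
&(z_v^{e,S},z_w^{e,S},t_{e,S},y_{e,S})\in\mathcal K_e,&&e=[v,w]\in\mathcal E,\ S\in\mathcal S_e,\\
&z_v^{e,S}=\textstyle\sum_{T\in\mathcal T_v^{e,S}}z_{v,T},&&v\in\mathcal V,\ e\in\delta_v,\ S\in\mathcal S_e,\\
&\|z_{v,T}\|^2\le R\,y_{v,T},\quad R\ge0,&&v\in\mathcal V,\ T\in\mathcal T_v.
\end{aligned}\tag{5}
$$

The scalar $R$ is a variable, so the last line is a second-order-cone constraint. Its only effect is to force $z_{v,T}=0$ when $y_{v,T}=0$ [11]. We write $\mathrm{REL}_k$ for the value of (5) without the integrality constraints.

**Theorem 1 (MICP correctness).** *For every GCS problem and every $k\ge1$, the following hold.*

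1. *The MICP (5) has value $\mathrm{OPT}$. Its optimal solutions correspond to those of (1) through $y=y^H$ and $x_v=\sum_Tz_{v,T}$.*
2. *If $a+\sum_{e\in T\cap\delta_v}b_e\ge0$ for every $T\in\mathcal T_v$ and every inequality used in (4), then $\mathrm{REL}_k$ is at least the value of the relaxation of [12].*

The condition in part 2 can always be met by pruning the lists, since views of admissible subgraphs satisfy it. Part 1 fails for the base MICP of [12] when the sets are arbitrary. For example, if $\mathcal X_v=\mathbb R$ and $f_v=0$, that MICP lets two selected edges impose $x_v=0$ and $x_v=1$ simultaneously.

*Proof.* Given a feasible point of (1), set $y=y^H$. Give each selected view the corresponding point and cost, set the variables of all other views to zero, and take $R$ large. This is feasible for (5) and has the same cost.

Conversely, a feasible point of (5) has $y=y^H$ for some $H=(\mathcal W,\mathcal F)\in\mathcal H$, by Lemma 1. Unselected views have $z=0$, and hence $t\ge0$. The selected view of an edge $[v,w]$ receives the points $x_v=z_{v,\mathcal F|v}$ and $x_w=z_{w,\mathcal F|w}$. Thus $(H,x)$ is feasible for (1), with no larger cost. This proves part 1.

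For part 2, take a feasible point of the relaxation. Let $(z_v,t_v)$ be the sum of $(z_{v,T},t_{v,T})$ over all $T$, and let $(z_v^e,t_v^e)$ be the sum over $T\ni e$. Let $t_e=\sum_St_{e,S}$. The objective value is unchanged, and the first constraint in (4) follows by summing over $S$. The left side of the second constraint equals
$$
\sum_{T\in\mathcal T_v}\Big(a+\sum_{e\in T\cap\delta_v}b_e\Big)(z_{v,T},t_{v,T},y_{v,T}),
$$
which is a nonnegative combination of points of $\mathcal K_v$. ∎

## 5 Strength of the convex relaxation

In this section and the next, we assume that $f_v\ge0$ on $\mathcal X_v$ and $f_e\ge0$ on $\mathcal X_v\times\mathcal X_w$. We also assume that $\mathcal X_e\supseteq\mathcal X_v\times\mathcal X_w$, until we return to edge constraints in Section 6.4. In addition, we make one of the following assumptions, in which all constants are positive.

**Assumption 1 (Lipschitz costs).** Each $\mathcal X_v$ lies in a ball of radius $r_v$. Each $f_e$ is $L_e$-Lipschitz in each of its two arguments, and $f_e\ge sL_e(r_v+r_w)$ on $\mathcal X_v\times\mathcal X_w$.

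**Assumption 2 (Smooth costs).** Each $\mathcal X_v$ lies in a ball of radius $r_v$. Each $\nabla f_e$ is $L_e$-Lipschitz, and $f_e\ge sL_e(r_v^2+r_w^2)$ on $\mathcal X_v\times\mathcal X_w$.

**Assumption 3 (Strongly convex costs).** Each $\nabla f_e$ is $L_e$-Lipschitz and each $f_v$ is $\mu_v$-strongly convex. Moreover, $\sum_{e\in T\cap\delta_v}L_e\le\kappa\mu_v$ for all $T\in\mathcal T_v$.

**Theorem 2 (MICP strength).** *If $\mathcal Y_k$ has gap at most $\alpha$, then*
$$
\mathrm{REL}_k\le\mathrm{OPT}\le\alpha(1+\varepsilon_k)\,\mathrm{REL}_k,
$$
*where, under Assumption 1, 2, or 3 respectively,*
$$
\varepsilon_k=\frac2{sk},\qquad
\varepsilon_k=\frac2{sk^2},\qquad
\varepsilon_k=\frac1{\sinh^2(k\theta)}\ \text{ with }\ \sinh\theta=\frac1{2\sqrt\kappa}.
$$

The proof uses two lemmas.

### 5.1 An accelerated method

Given $\mu\ge0$, define $A_j=j^2/4$ if $\mu=0$. If $\mu>0$, define $A_j=\sinh^2(j\theta)/\mu$ with $\sinh\theta=\sqrt\mu/2$. Let $a_j=A_j-A_{j-1}$ and $\gamma_j=1+\mu A_j$. The next lemma is a form of the standard bound for accelerated methods [15, 21]. Appendix A proves it with these constants.

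**Lemma 2 (Acceleration).** *Let $\|\cdot\|_*$ be a norm induced by an inner product. Let $\Phi$ be proper, closed, and $\mu$-strongly convex in this norm. Let $\Gamma$ be convex and differentiable, with $\Gamma(x+d)\le\Gamma(x)+\nabla\Gamma(x)^\top d+\frac12\|d\|_*^2$ for all $x,d$. Starting from $u^0=x^0\in\operatorname{dom}\Phi$, iterate*
$$
\begin{aligned}
\zeta^j&=(A_{j-1}x^{j-1}+a_ju^{j-1})/A_j,\\
u^j&=\operatorname*{argmin}_u\ a_j\Phi(u)+a_j\nabla\Gamma(\zeta^j)^\top u+\tfrac{\gamma_{j-1}}2\|u-u^{j-1}\|_*^2,\\
x^j&=(A_{j-1}x^{j-1}+a_ju^j)/A_j.
\end{aligned}\tag{6}
$$
*Then $(\Phi+\Gamma)(x^k)\le(\Phi+\Gamma)(\xi)+\|\xi-x^0\|_*^2/(2A_k)$ for all $\xi$.*

### 5.2 Local rounding

**Lemma 3 (Local rounding).** *There are points $\bar x_v(\mathcal F)\in\mathcal X_v$, depending on $\mathcal F$ only through $B_k(\mathcal F,v)$, with the following property. Define the weights*
$$
c_{v,T}=f_v(\bar x_v(T)),\qquad c_{e,S}=f_e(\bar x_v(S),\bar x_w(S)).
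$$
*Then every feasible point of the relaxation of (5), with objective value $J$, satisfies $c^\top y\le(1+\varepsilon_k)J$. Under Assumption 1, even without its lower bound on $f_e$,*
$$
c^\top y\le J+\frac2k\sum_{e=[v,w]}y_eL_e(r_v+r_w).\tag{7}
$$

*Proof. Step 1: parameters.* Under Assumptions 1 and 2, let $\mu=0$ and let $x_v^0$ be the projection onto $\mathcal X_v$ of the center of its ball. Every point of $\mathcal X_v$ is then within $r_v$ of $x_v^0$. Under Assumption 3, let $\mu=1/\kappa$ and let $x_v^0$ minimize $f_v$ over $\mathcal X_v$.

Under Assumptions 2 and 3, put $\omega_v^e=L_e$ and $g_e=f_e$. Under Assumption 1, put $\omega_v^e=kL_e/(2r_v)$ and use the Moreau envelope
$$
g_e(x_v,x_w)=\min_{x_v',x_w'}\ f_e(x_v',x_w')+\tfrac{\omega_v^e}2\|x_v-x_v'\|^2+\tfrac{\omega_w^e}2\|x_w-x_w'\|^2.
$$
In this case the Lipschitz property gives
$$
0\le f_e-g_e\le\frac{L_e^2}{2\omega_v^e}+\frac{L_e^2}{2\omega_w^e}=\frac{L_e(r_v+r_w)}k.\tag{8}
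$$
In all cases $g_e$ is convex and differentiable. After a displacement $(d_v,d_w)$, it exceeds its linearization by at most $\frac12(\omega_v^e\|d_v\|^2+\omega_w^e\|d_w\|^2)$.

*Step 2: iteration on a subgraph.* Given $\mathcal F$, let each nonisolated vertex start from $u_v^0=x_v^0$. It computes $\zeta_v^j$ and $x_v^j$ as in (6), with
$$
u_v^j=\operatorname*{argmin}_{u\in\mathcal X_v}\ a_jf_v(u)+\sum_{e\in\mathcal F\cap\delta_v}\Big(a_j\nabla_vg_e(\zeta_e^j)^\top u+\tfrac{\gamma_{j-1}\omega_v^e}2\|u-u_v^{j-1}\|^2\Big).\tag{9}
$$
Here $\zeta_e^j$ is the pair of values at the ends of $e$, and $\nabla_v$ is the gradient in the argument of $v$. Set $\bar x_v(\mathcal F)=x_v^k$. For an isolated vertex, let $\bar x_v(\mathcal F)$ be a fixed minimizer of $f_v$ over $\mathcal X_v$.

Each iteration at $v$ uses only its incident edges and the previous iterates at their ends. By induction, $u_v^j$ and $x_v^j$ depend only on $B_j(\mathcal F,v)$.

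*Step 3: the relaxation as a composite problem.* Fix a feasible point of the relaxation. Views of weight zero contribute nothing to $c^\top y$ and a nonnegative amount to $J$. Empty vertex views enter no edge view, and contribute no more to $c^\top y$ than to $J$. We discard both kinds.

For a family $x=(x_{v,T})$ indexed by the remaining vertex views, define the averages
$$
\hat x_v^{e,S}=\frac1{y_{e,S}}\sum_{T\in\mathcal T_v^{e,S}}y_{v,T}\,x_{v,T}.
$$
Define also
$$
\Phi(x)=\sum_{v,T}y_{v,T}f_v(x_{v,T}),\qquad
\Gamma(x)=\sum_{e,S}y_{e,S}\,g_e(\hat x_v^{e,S},\hat x_w^{e,S}),
$$
$$
\|x\|_*^2=\sum_{v,T}y_{v,T}\sum_{e\in T\cap\delta_v}\omega_v^e\|x_{v,T}\|^2,
$$
with $\Phi(x)=\infty$ unless all $x_{v,T}\in\mathcal X_v$. The function $\Phi$ is $\mu$-strongly convex in this norm. By Jensen's inequality,
$$
\sum_{e,S}y_{e,S}\big(\omega_v^e\|\hat d_v^{e,S}\|^2+\omega_w^e\|\hat d_w^{e,S}\|^2\big)\le\|d\|_*^2,
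$$
so $\Gamma$ satisfies the hypothesis of Lemma 2.

Let $\xi_{v,T}=z_{v,T}/y_{v,T}$. Then $\hat\xi_v^{e,S}=z_v^{e,S}/y_{e,S}$. Since $g_e\le f_e$, the remaining views contribute at least $(\Phi+\Gamma)(\xi)$ to $J$.

*Step 4: the two iterations coincide.* Run (6) on $\Phi+\Gamma$ from $x_{v,T}^0=x_v^0$. We claim that, for $j\le k$, the iterates at $(v,T)$ equal those computed by vertex $v$ in Step 2 on the edge set $T$.

Assume this for $j-1$. Then $\zeta_{w,T'}^j$ depends only on $B_{j-1}(T',w)$. By (2), this set equals $B_{j-1}(S,w)$ for all $T'\in\mathcal T_w^{e,S}$. Hence all terms in the average $\hat\zeta_w^{j,e,S}$ equal the value of $\zeta_w^j$ on the edge set $S$. If $S=T|e$, then by (2) this is also its value on $T$. The argument applies to both ends of $e$.

The gradient of $\Gamma$ at $\zeta^j$, in the block $(v,T)$, is therefore
$$
y_{v,T}\sum_{e\in T\cap\delta_v}\nabla_vg_e(\zeta_e^j),
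$$
with $\zeta_e^j$ computed on $T$. The minimization in (6) separates by blocks. After division by $y_{v,T}$, the block $(v,T)$ is exactly (9). This proves the claim.

In particular, $x_{v,T}^k=\bar x_v(T)$. By (2) with $j=k$, the averages of $x^k$ are the points $\bar x_v(S)$. Lemma 2 now gives
$$
c^\top y\le J+\frac{\|\xi-x^0\|_*^2}{2A_k}+\sum_ey_e\sup(f_e-g_e).\tag{10}
$$

*Step 5: the three rates.* Under Assumptions 1 and 2, we have $1/(2A_k)=2/k^2$, and (3) gives
$$
\|\xi-x^0\|_*^2\le\sum_{e=[v,w]}y_e(\omega_v^er_v^2+\omega_w^er_w^2).
$$
Under Assumption 1, this bound, (8), and (10) give (7). The averages $\hat\xi$ lie in the vertex sets, so $J\ge s\sum_ey_eL_e(r_v+r_w)$. The error is thus at most $2J/(sk)$.

Under Assumption 2, the error in (10) is at most $(2/k^2)\sum_ey_eL_e(r_v^2+r_w^2)\le2J/(sk^2)$.

Under Assumption 3, $x^0$ minimizes $\Phi$, so $\frac\mu2\|\xi-x^0\|_*^2\le\Phi(\xi)-\Phi(x^0)\le J$. The error is at most $J/(\mu A_k)=J/\sinh^2(k\theta)$. ∎

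*Proof of Theorem 2.* The first inequality follows from Theorem 1. For the second, take a feasible point of the relaxation with value $J$. The weights of Lemma 3 are nonnegative, so some $H=(\mathcal W,\mathcal F)\in\mathcal H$ satisfies
$$
c^\top y^H\le\alpha\,c^\top y\le\alpha(1+\varepsilon_k)J.
$$
We have $\bar x_v(\mathcal F|v)=\bar x_v(\mathcal F)$, and $\bar x_v(\mathcal F|e)=\bar x_v(\mathcal F)$ for $e\in\mathcal F\cap\delta_v$. Thus $c^\top y^H$ is the cost of the feasible solution $(H,\bar x(\mathcal F))$ of (1). Taking the infimum over $J$ completes the proof. ∎

**Remark 1.** Unless P = NP, no efficiently computable relaxation satisfies Theorem 2 with $\alpha$ replaced by the gap of $\mathcal Y$. Given a 2-CNF formula, create a root and one vertex for each variable and each clause, all with set $[0,1]$. Join the root to each variable at cost $1$. Join each variable $v$ to its clauses at cost $2-x_v$ for a positive occurrence and $1+x_v$ for a negative one.

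Assumption 1 holds with $s=1$, and the spanning arborescences are the vertices of a product of simplices, so $\mathcal Y$ has gap one. The optimal cost is $|\mathcal V|-1$ plus the least number of violated clauses. Since $|\mathcal V|$ is linear in the number of clauses, approximating this cost within some constant factor larger than one is NP-hard [9].

## 6 Some GCS problems and their relaxation gaps

### 6.1 Shortest path

Let $G$ be directed. Assume that no edge enters the source $\sigma$ and no edge leaves the target $\tau$. Let $\mathcal T_v$ consist of the directed paths through $v$ that extend $k+1$ edges in each direction, stopping earlier only at $\sigma$ or $\tau$.

In place of $y\in\mathcal Y_k$, we impose only $y\ge0$, the equations (3), $y_v\le1$, and $y_\sigma=y_\tau=1$. A binary solution is a path together with disjoint cycles. The cycles have nonnegative cost, so the proof of Theorem 1 still shows that the MICP has value $\mathrm{OPT}$. The entire formulation has $O(|\mathcal V|\Delta^{2k+2})$ vector variables and constraints.

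Let $f_{\min}$ be a lower bound on the edge costs. Let $M$ bound the change in any $f_e(x_v,x_w)$ as $x_v$ moves in $\mathcal X_v$, with $x_w\in\mathcal X_w$ fixed.

**Proposition 1 (Gap of the SPP).** *Let one of Assumptions 1–3 hold. If $G$ is acyclic, or if $(k+2)f_{\min}\ge M$, then $\mathrm{OPT}\le(1+\varepsilon_k)\mathrm{REL}_k$.*

*Proof.* Form a network whose nodes are the edge views $(e,S)$ and two terminals. Each vertex view $(v,T)$ is an arc from the view of its edge entering $v$ to the view of its edge leaving $v$. For $v=\sigma$ or $v=\tau$, the missing end is the corresponding terminal.

By (3), the values $y_{v,T}$ form a unit flow that sends $y_{e,S}$ through the node $(e,S)$. Give the arcs and nodes the weights of Lemma 3. By flow decomposition, some path between the terminals has weight at most $c^\top y$.

Let its arcs be $(v_0,T_0),\dots,(v_\ell,T_\ell)$. They trace a walk from $\sigma$ to $\tau$ in $G$. By (2), the weight of the path is the cost of this walk with the points $x_i=\bar x_{v_i}(T_i)$. If $G$ is acyclic, the walk is a path and we are done.

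Otherwise, note that $T_i$ and $T_{i+1}$ agree on the $k$ edges after $v_{i+1}$. By induction, $T_i$ continues from $v_i$ through $v_{i+1},\dots,v_{\min\{i+k+1,\ell\}}$. Since $T_i$ is a path, every closed subwalk has at least $k+2$ edges.

Now scan the walk from its start. At position $i$, keep the point $x_i$, jump to the last position $j$ with $v_j=v_i$, and continue from $j+1$. If $j>i$, this deletes edges of total cost at least $(k+2)f_{\min}$. It also changes the first argument of one retained edge, at a cost of at most $M$. The deleted subwalks are disjoint, so we obtain a path of cost at most $c^\top y$. Lemma 3 concludes the proof. ∎

**Example 1 (Euclidean lengths).** Let $f_v=0$ and $f_e=\|x_v-x_w\|$. Suppose that every set lies in a ball of radius $r$ and that adjacent sets are at distance at least $\rho>0$. Replace $\|u\|$ by $(\|u\|^2+\rho^2)/(2\rho)$ for $\|u\|<\rho$. This changes neither (1) nor the relaxation of (5), and Assumption 2 then holds with $L_e=2/\rho$ and $s=\rho^2/(4r^2)$. We can take $M=2r$ and $f_{\min}=\rho$. Hence, for $0<\varepsilon\le1$, the level
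$$
k=\big\lceil3r/(\rho\sqrt\varepsilon)\big\rceil
$$
has gap at most $1+\varepsilon$, on every directed graph and in every dimension.

### 6.2 Graphs of bounded treewidth

Tours, spanning trees, arborescences, and facility assignments are definable in monadic second-order (MSO) logic with vertex and edge sets.

**Proposition 2 (Linear size).** *Let $\mathcal H$ be defined by a fixed MSO formula, and let $G$ have bounded degree and bounded treewidth. For fixed $k$, Theorem 2 holds with $\alpha=1$ for an MICP with $O(|\mathcal V|)$ vector variables and constraints.*

*Proof.* Kolman, Koutecký, and Tiwary [10] proved that, for a fixed MSO formula and bounded treewidth, the convex hull of the satisfying assignments is a projection of a polytope with $O(|\mathcal V|)$ inequalities.

Color the vertices and edges with boundedly many colors so that elements within distance $2k+4$ have different colors. Let the colors also record any fixed labels and the color of the tail of each directed edge. A view from $v$ is then determined by its set $C$ of colors.

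For each $C$, add a free variable that must equal the set of selected vertices whose view has color set $C$. This is a first-order condition. Treat the color classes as further free variables, and fix them by passing to a face. The resulting polytope maps linearly onto the perfect view polytope. ∎

### 6.3 Subgraphs of unbounded degree

If admissible subgraphs have large degrees, there can be exponentially many views. We avoid this with the expander replacement of Papadimitriou and Yannakakis [16].

**Proposition 3 (Arbitrary families).** *Let Assumption 1 hold with all $L_e=L$. For any $\mathcal H$, there is a GCS problem with the same optimal value and $|\mathcal V|\Delta^{2^{O(k)}}$ views, whose MICP (5) has gap at most $\alpha(1+O(1/(sk)))$. Here $\alpha$ is the gap of its view polytope, and the hidden constants are absolute.*

*Proof.* There are constants $D$ and $h>0$ such that, for every $d\ge1$, some graph $E_d$ on $d$ vertices has degrees at most $D$ and at least $h|U|$ edges leaving each vertex set $U$ with $|U|\le d/2$ (see, e.g., [1]). For vectors $x_1,\dots,x_d$ with mean $\bar x$, this implies
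$$
\sum_i\|x_i-\bar x\|\le\frac2h\sum_{ij\in E_d}\|x_i-x_j\|.\tag{11}
$$
For scalars, integrating the expansion inequality over level sets gives the bound with a median in place of $\bar x$ and with constant $1/h$. Passing to the mean loses at most a factor of two. For vectors, average the scalar inequality over all unit directions.

For each $v$ and $1\le d\le|\delta_v|$, create a group of $d$ copies of $v$, each with set $\mathcal X_v$ and cost $f_v/d$. Connect the group as in $E_d$ by *internal* edges of cost $(2L/h)\|x-x'\|$. For each $e=[v,w]$, join all copies of $v$ to all copies of $w$ by *external* edges of cost $f_e$. Finally, add an isolated copy of $v$ with cost $f_v$, as the group for $d=0$.

A new admissible subgraph arises from $H\in\mathcal H$ by replacing each vertex of degree $d$ with its group for $d$, and attaching one of its edges to each copy. These subgraphs have an explicit ILP:

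- The copies and internal edges of a group share one variable.
- For $d\ge1$, the external edges at each copy sum to that variable.
- The totals over the groups of each vertex and over the copies of each edge lie in $\mathcal Y$.

Giving equal values to all copies shows that the new optimum is at most $\mathrm{OPT}$. Conversely, replace the points of each selected group by their mean. The vertex costs do not increase, and by (11) the internal costs pay for the increase in the external costs. The two optima are therefore equal.

The new graph has $O(|\mathcal V|\Delta^2)$ vertices and degrees $O(\Delta^3)$, and its admissible subgraphs have degrees at most $D+1$. Section 3.1 gives the number of views.

At each copy, the internal edges have total weight at most $D$ times that of the external edges. The error in (7) is thus at most
$$
\frac2k\Big(1+\frac{2D}h\Big)\sum_{e\text{ external}}y_eL(r_v+r_w)\le\frac2{sk}\Big(1+\frac{2D}h\Big)J.
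$$
We conclude as in the proof of Theorem 2. ∎

### 6.4 Edge constraints

Let Assumption 1 hold, with arbitrary sets $\mathcal X_e$. Replace each edge constraint by the penalty $\lambda L_e\operatorname{dist}(\cdot,\mathcal X_e)$, where $\lambda\ge0$, and call the new optimum $\mathrm{OPT}_\lambda$. This enlarges the cones $\mathcal K_e$, so it cannot increase the value of the relaxation. The penalized problem satisfies Assumption 1 with $s/(1+\lambda)$ in place of $s$. Therefore the original relaxation satisfies
$$
\mathrm{OPT}_\lambda\le\alpha\Big(1+\frac{2(1+\lambda)}{sk}\Big)\mathrm{REL}_k.
$$
This extends Theorem 2 to edge constraints whenever the penalty is exact, that is, whenever $\mathrm{OPT}_\lambda=\mathrm{OPT}$.

## 7 Lower bounds on the size of strong formulations

### 7.1 Black-box relaxations

Fix all the data of a GCS problem except the sets of some *free* vertices. These range over the nonempty compact convex subsets of the unit ball of $\mathbb R^n$.

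**Definition 3 (Black-box relaxation).** A *black-box relaxation of size $N$* is a program
$$
\text{minimize }\psi(u)\quad\text{subject to}\quad u\in Q,\qquad \Lambda_i(u)\in\tilde{\mathcal X}_{v_i}\ \ (i=1,\dots,N),
$$
whose value is at most $\mathrm{OPT}$ for every choice of the free sets. The convex set $Q$, the convex function $\psi$, the affine maps $\Lambda_i$, and the free vertices $v_i$ do not depend on that choice.

The complexity of $Q$ and $\psi$ is unrestricted. The relaxations in [12] and in this paper are of this form. Indeed, for compact $\mathcal X_v$, the constraint $(z,t,y)\in\mathcal K_v$ splits into $(z,y)\in\tilde{\mathcal X}_v$ and a convex constraint that depends only on $f_v$.

Let $\mathcal P=\{\pm1/\sqrt n\}^n$, and let $\mathcal B$ be the ball of radius $1/2$ about the origin.

**Lemma 4 (Hidden point).** *Suppose that, for each $p\in\mathcal P$, we have $\mathrm{OPT}\le\beta$ when all free sets equal $\{p\}$. Then a black-box relaxation of size $N<e^{n/8}$ has value at most $\beta$ when all free sets equal $\mathcal B$.*

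*Proof.* Fix $\eta>0$. For each $p$ there is $u_p\in Q$ with $\psi(u_p)\le\beta+\eta$ and $\Lambda_i(u_p)=y_{i,p}(p,1)$, where $y_{i,p}\ge0$. It suffices to find a convex combination of the points $u_p$ that every $\Lambda_i$ maps into $\tilde{\mathcal B}$.

Suppose there is none. Then the convex hull of the points $(\Lambda_i(u_p))_{i\le N}$ is strictly separated from the closed cone $\tilde{\mathcal B}^N$. This gives vectors $g_i$ and scalars $h_i\ge\|g_i\|/2$ such that
$$
\sum_iy_{i,p}(g_i^\top p-h_i)>0\qquad\text{for all }p\in\mathcal P.
$$
Hence every $p$ satisfies $g_i^\top p>\|g_i\|/2$ for some $i$. By Hoeffding's inequality, each $i$ covers at most a fraction $e^{-n/8}$ of $\mathcal P$. This contradicts $N<e^{n/8}$. ∎

### 7.2 Hard instances

**Theorem 3 (Size lower bounds).** *Let $m,b\ge1$ be integers and let $s,\kappa>0$. For each row below, there is a GCS problem with degrees at most $2^{b+1}$ that satisfies the stated assumption and has the following property. Every black-box relaxation of size less than $e^{n/8}$ has at least the stated gap when the free sets equal $\mathcal B$.*

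| | Problem | Assumption | $n$ | Gap |
|---|---|---|---|---|
| (a) | acyclic SPP | 1 | $mb$ | $1+1/(4s(m+1))$ |
| (b) | acyclic SPP | 2 | $mb$ | $1+1/(32s(m+1)^2)$ |
| (c) | acyclic SPP | 3 | $mb$ | $1+e^{-4m/\sqrt\kappa}/4$ |
| (d) | general | 1, with all $L_e=1$ | $2^mb$ | $1+1/(4s(2m+1))$ |

With $\Delta=2^{b+1}$, we have $e^{b/8}\ge\Delta^{1/12}$. The graphs have $O(m\Delta)$ vertices in (a)–(c) and $O(2^m(m+\Delta))$ vertices in (d). For small $\varepsilon$, take the largest $m$ for which the listed gap exceeds $1+\varepsilon$. This gives the lower bounds stated in Section 1. The matching upper bounds are Proposition 1 and, with the perfect view polytope, Proposition 3.

*Proof.* For (a)–(c), place the source in layer $0$ and the target in layer $m+1$. Each layer $i=1,\dots,m$ has one vertex for every $\pi\in\{\pm1\}^b$. Each vertex has an edge to every vertex of the next layer. All variables lie in $\mathbb R^n$ and consist of $m$ blocks of length $b$. Only the target is free. A path determines a point $p\in\mathcal P$, whose $i$th block is $\pi/\sqrt n$ for the label $\pi$ chosen in layer $i$.

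*(a)* The source set is the unit ball. The set of vertex $\pi$ in layer $i$ consists of the points of the unit ball whose $i$th block is $\pi/\sqrt n$. Let $f_v=0$ and $f_e=2s+\|x_v-x_w\|$. Assumption 1 holds with $r_v=L_e=1$.

If the target set is $\{p\}$, placing $p$ at every vertex of its path costs $\beta=2s(m+1)$. If the target set is $\mathcal B$, then for every path
$$
\|p-x_\tau\|_1\ge\|p\|_1-\|x_\tau\|_1\ge\sqrt n/2.
$$
Each coordinate equals that of $p$ somewhere on the path. Therefore the $\ell_1$ lengths of the edges sum to at least $\sqrt n/2$, and their Euclidean lengths sum to at least $1/2$. Thus $\mathrm{OPT}\ge\beta+1/2$, while Lemma 4 bounds the relaxation by $\beta$.

*(b)* Use the same sets with $f_e=2s+\frac14\|x_v-x_w\|^2$. Assumption 2 holds with $r_v=L_e=1$, and $\beta$ is unchanged. For the target set $\mathcal B$, the Cauchy–Schwarz inequality in each coordinate shows that every solution costs at least
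$$
\beta+\frac{\|p-x_\tau\|^2}{4(m+1)}\ge\beta+\frac1{16(m+1)}.
$$
Lemma 4 gives the claim.

*(c)* Let $q=e^{-2\vartheta}$ with $\sinh\vartheta=1/\sqrt\kappa$, so that $\kappa=4q/(1-q)^2$. Let $f_e=q\|x_v-x_w\|^2$. Let $f_v=(1-q)\|x_v\|^2$ at the source and the target, and $f_v=(1-q)^2\|x_v\|^2$ elsewhere. Assumption 3 holds with $L_e=4q$ and $\mu_v=2(1-q)^2$. The source set is $\mathbb R^n$. The set of vertex $\pi$ in layer $i$ only fixes the $i$th block, to $q^{-(m+1-i)}\pi/\sqrt n$.

Consider a coordinate $l$ in block $i$, with values $x_0,\dots,x_{m+1}$ along a path. Expanding the squares shows that its cost is
$$
(1-q^2)x_i^2+\sum_{j=0}^{i-1}(x_j-qx_{j+1})^2+\sum_{j=i}^m(x_{j+1}-qx_j)^2.
$$
Summed over all coordinates, the first terms give a constant $\beta\le(1-q^2)q^{-2m}$ that does not depend on the path. The other terms vanish for $x_j=q^{|j-i|}x_i$, which gives $x_\tau=p$. Thus Lemma 4 applies.

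In general, $x_{m+1}-p_l=\sum_{j=i}^mq^{m-j}(x_{j+1}-qx_j)$. By Cauchy–Schwarz, the last sum of squares is at least $(1-q^2)(x_{m+1}-p_l)^2$. For the target set $\mathcal B$, we obtain $\mathrm{OPT}\ge\beta+(1-q^2)/4$. The gap is at least $1+q^{2m}/4$, and $\vartheta\le1/\sqrt\kappa$ gives the claim.

*(d)* Take the butterfly graph with vertices $(j,a)$, for $0\le j\le m$ and $a\in\{0,1\}^m$. It joins $(j-1,a)$ to $(j,a')$ when $a$ and $a'$ agree outside bit $j$. Each input ($j=0$) reaches each output ($j=m$) by a unique path of increasing levels, which we call a *route*.

Every vertex lies on $2^m$ routes. Its variable has one block of length $b$ for each of them, and so lies in $\mathbb R^n$. The outputs are free, and the other sets are unit balls.

Attach to each input one leaf for every $\pi\in\{\pm1\}^b$. A leaf has the same blocks as its input, and its set is the single point whose blocks all equal $\pi/\sqrt n$. An admissible subgraph consists of the butterfly and one leaf, with its edge, at each input. It has $2^m(2m+1)$ edges. Vertex costs are zero. An edge costs $2s$ plus the Euclidean distance between the blocks shared by its ends. Assumption 1 holds with $r_v=L_e=1$.

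The blocks of an output are indexed by the inputs, so a choice of leaves determines a point $p\in\mathcal P$. If all free sets equal $\{p\}$, copying each block along its route costs $\beta=2s\cdot2^m(2m+1)$.

If all free sets equal $\mathcal B$, each output is at $\ell_1$ distance at least $\sqrt n/2$ from $p$. Different outputs use different routes, so the $\ell_1$ differences across the edges total at least $2^m\sqrt n/2$. Each edge involves at most $n$ coordinates, hence $\mathrm{OPT}\ge\beta+2^m/2$. Lemma 4 completes the proof. ∎

**Remark 2.** Construction (a) with $b=1$ also explains two of our assumptions. If the constant $2s$ is deleted, a relaxation of size less than $e^{m/8}$ has value at most zero, while $\mathrm{OPT}\ge1/2$. If the constraints $x_v=x_w$ are added to the edges, such a relaxation is feasible while the problem is not. Thus black-box relaxations of polynomial size have no finite gap guarantee when edge costs may vanish or edge constraints are arbitrary.

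## 8 Conclusions and future works

We have extended the correctness theorem of [12] to arbitrary closed convex sets and supplemented it with dimension-independent bounds on the relaxation gap. The loss due to the continuous variables decays at the rates of accelerated first-order methods. The resulting size exponents have optimal order among black-box relaxations.

Several questions remain. Our formulations are larger than those of [12], and we have not tested them numerically. Generating views only where the relaxation is fractional may be necessary in practice. For tours and spanning trees on general graphs, we have not bounded the gap $\alpha$ of a tractable view polytope. Finally, our lower bounds do not cover formulations that exploit an explicit description of the sets.

## Appendix A Proof of Lemma 2

We first show that $a_j^2\le A_j\gamma_{j-1}$. For $\mu=0$, this reads $(2j-1)^2/16\le j^2/4$. For $\mu>0$,
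$$
\mu a_j=\sinh((2j-1)\theta)\sinh\theta\le2\sinh(j\theta)\cosh((j-1)\theta)\sinh\theta=\mu\sqrt{A_j\gamma_{j-1}}.
$$

Let $P=\Phi+\Gamma$, and let $P_j\le P$ be obtained by replacing $\Gamma$ with its linearization at $\zeta^j$. We have $x^j-\zeta^j=(a_j/A_j)(u^j-u^{j-1})$. The quadratic bound on $\Gamma$ and the convexity of $P_j$ give
$$
\begin{aligned}
A_jP(x^j)&\le A_jP_j(x^j)+\frac{a_j^2}{2A_j}\|u^j-u^{j-1}\|_*^2\\
&\le A_{j-1}P(x^{j-1})+a_jP_j(u^j)+\frac{\gamma_{j-1}}2\|u^j-u^{j-1}\|_*^2.
\end{aligned}
$$
The point $u^j$ minimizes $a_jP_j(u)+\frac{\gamma_{j-1}}2\|u-u^{j-1}\|_*^2$, which is $\gamma_j$-strongly convex. Comparing it with $\xi$, we obtain
$$
A_jP(x^j)+\frac{\gamma_j}2\|\xi-u^j\|_*^2\le A_{j-1}P(x^{j-1})+\frac{\gamma_{j-1}}2\|\xi-u^{j-1}\|_*^2+a_jP(\xi).
$$
Sum over $j=1,\dots,k$, use $A_0=0$ and $\gamma_0=1$, and divide by $A_k$. ∎
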